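# The Quantile Regression Process under Local Privacy: Sharp Rates and Adaptive Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax sup-norm risk for estimating the whole quantile regression coefficient curve under $\varepsilon$-local differential privacy, with misspecification allowed. The risk is governed by the number $K$ of monotone pieces of the fitted quantile curves. With $n$ users, $\varepsilon\le1$, $N=n\varepsilon^2$, $p$ covariates, and conditional distribution functions of smoothness $s>1$, it has exact order
$$
\sqrt{\frac{\bar K\log N}{N}}\,\log\frac{e^2K_N}{\bar K},\qquad \bar K=\min(K,K_N),\quad K_N=\Big(\frac N{\log N}\Big)^{1/(2\kappa+1)}.
$$
Here $\kappa=s(s+1/p)$ for arbitrary bounded designs, and $\kappa=s(s+1+1/p)$ for designs with a bounded density. The lower bound allows interaction. The upper bound uses one bit per user and a bounded number of rounds. The procedure does not know $K$, estimates no Hessian, and returns an honest simultaneous confidence band of optimal order for every $K$.

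## 1 Introduction

Quantile regression (QR; Koenker and Bassett, 1978) is usually reported as a curve $\tau\mapsto\beta(\tau)$, because questions about heterogeneous effects concern all quantile levels together. Without privacy, the curve can be estimated uniformly at rate $n^{-1/2}$, even when the linear model is only an approximation (Angrist, Chernozhukov and Fernández-Val, 2006).

Under local differential privacy (LDP), the server sees only randomized reports. Liu and Hu (2026a) obtain root-$n$ estimation and Hessian-free inference at one level $\tau$ from one report per user. Their report encodes the side of a single hyperplane on which the record lies.

A curve involves a continuum of hyperplanes, and each user still reports once. One could assign separate users to a grid of levels and interpolate. For a curve of smoothness $s$, balancing the two errors gives $(\log N/N)^{s/(2s+1)}$, where $N=n\varepsilon^2$. This leaves three questions.

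> How accurately can one report per user determine the entire curve?
>
> Which property of the population decides that accuracy?
>
> Can a confidence band adapt to this property without estimating the Hessian?

The relevant property is the *fold number*: the number of monotone pieces of the fitted curves $\tau\mapsto x^\top\beta(\tau)$. It equals one when fitted quantiles do not cross. Our contributions are as follows.

1. We find the minimax risk, including its logarithmic factors, for every fold number, every $s>1$, every $p\ge1$, and two classes of designs.
2. We construct a one-bit channel that encodes all hyperplanes in a thin tube around a pilot curve.
3. We give a simultaneous band that is valid for all fold numbers and has optimal width for each.
4. We show that every fixed regular population with uniformly analytic conditional laws is estimated at rate $(\log N)^{3/2}/\sqrt N$, however misspecified the linear model is.

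**QR processes.** Chernozhukov, Fernández-Val and Galichon (2010) study quantile crossing and its repair by rearrangement. Volgushev, Chao and Cheng (2019) interpolate between levels in a distributed setting, where the same records can be reused at every level. The fold number does not affect the nonprivate rate.

**Locally private quantiles.** For scalar data, hierarchical mechanisms estimate all quantiles at a polylogarithmic cost (Cormode, Kulkarni and Srivastava, 2019; see also Aamand et al., 2025). Liu, Chang and Hu (2026) show that the integrated squared risk has order $(\log N)^2/N$. Liu and Hu (2026b) give simultaneous inference on a growing grid of scalar quantiles. Scalar threshold events are nested, so folds do not arise in these problems.

**Factorization mechanisms.** We use the factorization approach to private linear queries of Edmonds, Nikolov and Ullman (2020). The exponent for a fixed finite family of halfspaces is known from discrepancy theory (Matoušek, 1995) and was brought to central privacy by Muthukrishnan and Nikolov (2012). Here the family is an unknown curve, which the population itself determines. The halfspace bound handles only the coarsest level of our encoding.

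| Target and model | Nonprivate rate | LDP rate |
|---|---|---|
| One level (Liu and Hu, 2026a) | $n^{-1/2}$ | $N^{-1/2}$ |
| Curve, bounded fold number | $n^{-1/2}$ | $(\log N)^{3/2}N^{-1/2}$ |
| Curve, any fold number, bounded design density | $n^{-1/2}$ | $(\log N/N)^{(6p+2)/(13p+4)}$ |
| Curve, any fold number, any bounded design | $n^{-1/2}$ | $(\log N/N)^{(4p+2)/(9p+4)}$ |

*Table 1. Rates for Lipschitz conditional densities ($s=2$). The last three LDP entries are minimax orders from Theorem 1. Splitting users across levels gives exponent $2/5$.*

Section 2 presents the mechanism, Section 3 states the main results, and Section 4 concludes. Appendices A and B prove the upper and lower bounds.

## 2 Methodology and Local Privacy Mechanism

### 2.1 Preliminaries

The records are i.i.d. copies of $(X,Y)\sim P$, where $X=(1,W^\top)^\top$, $W\in[-1,1]^p$ and $p\ge1$. Put $d=p+1$. Fix $\mathcal T=[\tau_-,\tau_+]\subset(0,1)$ of positive length $|\mathcal T|$. Let $F(\cdot\mid x)$ and $f(\cdot\mid x)$ be the conditional distribution function and density. Define
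$$
\mu=\mathbb EX,\qquad G(z)=\mathbb E\{X\mathbf 1(Y\le X^\top z)\},\qquad H(z)=\mathbb E\{f(X^\top z\mid X)XX^\top\}.
$$
The target solves the first-order condition for the check loss:
$$
G(\beta(\tau))=\tau\mu,\qquad \tau\in\mathcal T. \tag{1}
$$
The loss is $\|\hat\beta-\beta\|_\infty=\sup_{\tau\in\mathcal T}\|\hat\beta(\tau)-\beta(\tau)\|$.

The model in Section 3 has a smoothness $s>1$, a bound $L$, and an indicator $\nu\in\{0,1\}$ of whether the design is assumed to have a bounded density. Constants $c,C$ depend only on $p,s,L,\mathcal T$. Throughout, $0<\varepsilon\le1$, and $N=n\varepsilon^2$ exceeds such a constant. Set
$$
\kappa=s\Big(s+\nu+\frac1p\Big),\quad K_N=\Big(\frac N{\log N}\Big)^{\frac1{2\kappa+1}},\quad \Gamma_K=\sqrt K\log\frac{e^2K_N}K,\quad \delta(K)=\Gamma_{K\wedge K_N}\sqrt{\frac{\log N}N}.
$$
The function $\delta$ is nondecreasing on $[1,\infty]$, and $\delta(2K)\le\sqrt2\,\delta(K)$.

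**Definition 1 (Sequential one-report LDP).** Each user sends one report, whose law may depend on earlier reports and public randomness. Given these, changing the record changes the probability of any set of reports by a factor of at most $e^\varepsilon$.

All spaces are standard Borel. Take as reference the law of the transcript $Z$ when all records equal a fixed value. Given records $o_1,\dots,o_n$, the transcript then has density
$$
\prod_{i=1}^n\ell_i(Z,o_i),\qquad e^{-\varepsilon}\le\ell_i\le e^\varepsilon. \tag{2}
$$
Our lower bound uses only (2). It therefore also covers protocols of this product form that revisit users under a total budget $\varepsilon$.

**Definition 2 (Fold number).** $K(P)$ is the least $K\in\{1,2,\dots,\infty\}$ such that, for $P$-almost every $x$, the interval $\mathcal T$ splits into at most $K$ intervals on each of which $x^\top\beta(\cdot)$ is monotone.

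A correctly specified linear quantile model has $K(P)=1$.

All reports use a public-direction form of the mechanism of Duchi, Jordan and Wainwright (2018), as in Liu, Chang and Hu (2026). A user holds a Euclidean vector $\mathbf w$ and replaces it by zero if its norm exceeds a public bound $A$. Given a fresh public standard Gaussian vector $\xi$, the user sends $B\in\{-1,1\}$ with mean
$$
\tanh(\varepsilon/2)\,A^{-1}\|\mathbf w\|\operatorname{sign}\langle\xi,\mathbf w\rangle .
$$
The server decodes it as $\sqrt{\pi/2}\,AB\xi/\tanh(\varepsilon/2)$.

This report is $\varepsilon$-LDP, and the decoded vector has conditional mean $\mathbf w$. Its inner product with $\mathbf a$ is at most $CA|\langle\mathbf a,\xi\rangle|/\varepsilon$ in absolute value. Hence the average $\bar{\mathbf w}$ of $n'$ decoded reports satisfies, for $\|\mathbf a\|\le1$,
$$
\mathbb P\Big\{|\langle\mathbf a,\bar{\mathbf w}-\mathbb E\mathbf w\rangle|>CA\sqrt{t/(n'\varepsilon^2)}\Big\}\le2e^{-t}. \tag{3}
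$$

Several encodings can be *merged*. Suppose $\|\mathbf a_j\|\le1$ and $\|\mathbf w_j\|\le A_j$, and put $A=\sum_jA_j$. Concatenate the vectors $(A_j/A)^{1/2}\mathbf a_j$, and likewise the vectors $(A/A_j)^{1/2}\mathbf w_j$. The results have norms at most $1$ and $A$, and inner product $\sum_j\langle\mathbf a_j,\mathbf w_j\rangle$.

### 2.2 The Tube Mechanism

Put
$$
\gamma=\frac{2s}{s+1}\in(1,2),\qquad m=\Big\lceil\frac{2(s+1)}{s-1}\Big\rceil,\qquad \rho_0=CN^{-1/(d+3)}.
$$
A *pilot* is a curve $\tilde\beta$ with a radius $\rho\in[N^{-1/2},\rho_0]$. It is *valid* if $\|\tilde\beta-\beta\|_\infty\le\rho$. A bandwidth $b$ is *admissible* if $b^s\ge\rho^\gamma$. In that case $(\rho/b)^m\le\rho^2$.

Let $\mathcal D_r$ divide $\mathcal T$ into $2^r$ equal closed intervals, for $0\le r\le\bar r=\lceil\log_2(1/\rho)\rceil$. For $I\in\mathcal D_{\bar r}$, let $U_I$ be the closed ball of radius $C_0\rho$ about the value of $\tilde\beta$ at the midpoint of $I$. The constant $C_0$ is chosen so that $\beta(I)\subset U_I$ for a valid pilot. For coarser $I$, let $U_I$ be the union of the balls of its descendants.

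Let $J_I(x)$ be the smallest interval containing $\{x^\top z:z\in U_I\}$. Define the *load*
$$
\Lambda_r(x,y,b)=\sum_{I\in\mathcal D_r}\min\{1,|J_I(x)|/b\}^m\,\mathbf 1\{J_I(x)\cap[y-b,y+b]\ne\emptyset\}.
$$
It is a soft count of the places where the hyperplane $x^\top z=y$ cuts the tube. A user can compute it from public information and the record.

For real $K\ge1$, put $r_K=\min\{\bar r,\lfloor(1+1/p)\log_2K\rfloor\}$. Call $(x,y)$ *$(K,b)$-light* if $\Lambda_r(x,y,b)\le C_1K$ for all $r_K\le r\le\bar r$. Here $C_1$ is a sufficiently large constant.

The next two propositions assume Condition 1 of Section 3, a valid pilot, and an admissible $b$.

**Proposition 1 (Loads).**

1. If $K\ge K(P)$, then $(X,Y)$ is almost surely $(K,b)$-light.
2. For all $x,y,r$, we have $\Lambda_r(x,y,b)\le C\{1+(b2^r)^{-1/(s-1)}\}$.
3. Suppose also that Condition 2 holds, $\tau\in\mathcal T$ and $K\ge\log N$. With probability at least $1-CK^{-s}$, every $(X,y)$ with $|y-X^\top\beta(\tau)|\le2b$ is $(K,b)$-light.

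Call $\varphi\in C^m(\mathbb R)$ *$(y,b)$-regular* if $|\varphi^{(i)}|\le b^{-i}$ for $0\le i\le m$, and $\varphi'$ vanishes outside $[y-b,y+b]$.

**Proposition 2 (Encoding).** From the pilot, $K$ and $b$, one can construct vectors $\mathbf w(x,\varphi)$ and $\mathbf a(I,z)$, for $I\in\mathcal D_{\bar r}$ and $z\in U_I$, with the following properties. Each $\mathbf a(I,\cdot)$ is a polynomial of degree less than $m$, with norm at most one on $U_I$. If $\varphi$ is $(y,b)$-regular and $(x,y)$ is $(K,b)$-light, then
$$
|\langle\mathbf a(I,z),\mathbf w\rangle-\varphi(x^\top z)|\le C\rho^2,\qquad
\|\mathbf w\|\le C\sqrt K\Big\{1+\log_+\frac1{K^{s+1/p}\,b}\Big\}+C\log N .
$$

We now specify the functions to be encoded. Fix a smooth $\Phi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\int t^i\Phi'(t)\,dt=0$ for $1\le i<\lceil s\rceil$. Fix a smooth $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to one.

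Let $\mathcal K$ be the set of powers of two in $[1,K_N]$. For $K\in\mathcal K$, put $j_K=\log_2K$ if $\nu=1$ and $K\ge K_N^{1/2}$, and put $j_K=0$ otherwise. Define
$$
\Delta_K=\max\{\rho^\gamma,\delta(K)\},\qquad b_j=2^{j_K-j}\Delta_K^{1/s},\qquad T_j=2^{-j/2}K,\qquad 0\le j\le j_K .
$$
All these bandwidths are admissible. The user with record $(x,y)$ forms
$$
\begin{aligned}
\varphi_0(u)&=\Phi\Big(\frac{u-y}{b_0}\Big)\mathbf 1\{(x,y)\text{ is }(K,b_0)\text{-light}\},\\
\varphi_j(u)&=\Big\{\Phi\Big(\frac{u-y}{b_j}\Big)-\Phi\Big(\frac{u-y}{b_{j-1}}\Big)\Big\}\sum_{k\in\mathbb Z}\chi\Big(\frac u{b_j}-k\Big)\mathbf 1\{(x,kb_j)\text{ is }(T_j,b_j)\text{-light}\},
\end{aligned}\tag{4}
$$
for $1\le j\le j_K$. The corrections $\varphi_j$ sharpen the smoothed indicator wherever the load permits.

Each $\varphi_j$ has at most seven nonzero terms, and each term is a bounded multiple of a regular function centered at a light point. Encode these terms by Proposition 2 with parameters $(T_j,b_j)$, add them, and merge over $j$. Appendix A.4 shows that the resulting vector $\mathbf w_K(x,y)$ has norm at most $C\Gamma_K$. Write $\mathbf a_K(I,z)$ for the merged query vector.

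**Algorithm 1 (Locally private QR process).** Put $\gamma'=(1+\gamma)/2$ and $t_0=\lceil\log(d+4)/\log\gamma'\rceil$. Divide the users into $2t_0+1$ nearly equal batches.

1. Use half of the first batch to estimate $\mu$. Split the other half to estimate $G$ on an $N^{-1/(d+3)}$-net of the ball of radius $L$. Let $\tilde\beta(\tau)$ minimize $\|\hat G(z)-\tau\hat\mu\|$ over the net, and set $\rho=\rho_0$.
2. Repeat the following $t_0$ times.
   - **Select.** Split a fresh batch among $K\in\mathcal K$ to estimate $\pi_K=P\{(X,Y)\text{ is not }(K,b_0)\text{-light}\}$. Let $\hat K$ be the smallest $K$ with $\hat\pi_K\le\delta(1)/2$, or $\max\mathcal K$ if there is none.
   - **Estimate.** Split a fresh batch into $d$ groups. Group $i$ reports $x_i\mathbf w_{\hat K}(x,y)$ with public bound $C\Gamma_{\hat K}$. Set $\hat G_i(I,z)=\langle\mathbf a_{\hat K}(I,z),\bar{\mathbf w}_i\rangle$.
   - **Update.** For $\tau\in I\in\mathcal D_{\bar r}$, let the new $\tilde\beta(\tau)$ minimize $\|\hat G(I,z)-\tau\hat\mu\|$ over $U_I$. Replace $\rho$ by $C_2\Delta_{\hat K}$, where $C_2$ is a large constant.
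3. Return $\hat\rho=\rho$ and the pointwise projection $\hat\beta$ of $\tilde\beta$ onto the ball of radius $L$.

## 3 Asymptotic Properties

### 3.1 Assumptions and Main Results

The $C^s$ norm controls the derivatives up to order $\lceil s\rceil-1$, together with the Hölder constant of order $s-\lceil s\rceil+1$ of the last of them.

**Condition 1 (Population regularity).** For every $x$, $\|F(\cdot\mid x)\|_{C^s}\le L$. For every $\tau\in\mathcal T$, equation (1) has a solution with $\|\beta(\tau)\|\le L$ and $H(\beta(\tau))\succeq L^{-1}I_d$.

**Condition 2 (Bounded design density).** $W$ has a Lebesgue density bounded by $L$.

For $s=2$, Condition 1 is a uniform version of the population condition of Liu and Hu (2026a). It requires no smoothness in $x$. Let $\mathcal P_0(K)$ contain the laws that satisfy Condition 1 and have $K(P)\le K$. Let $\mathcal P_1(K)$ contain those that also satisfy Condition 2.

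**Theorem 1 (Minimax rate).** Let $p\ge1$, $s>1$, $\nu\in\{0,1\}$ and $L\ge L_0(p,s,\mathcal T)$. Uniformly over $K\in\{1,2,\dots,\infty\}$, $0<\varepsilon\le1$ and large $N$,
$$
c\,\delta(K)\le\inf\ \sup_{P\in\mathcal P_\nu(K)}\mathbb E\|\hat\beta-\beta\|_\infty\le C\,\delta(K).
$$
The infimum is over sequential one-report $\varepsilon$-LDP protocols and estimators. Moreover, every protocol satisfying (2) and every estimator obey
$$
\sup_{P\in\mathcal P_\nu(K)}\mathbb P\{\|\hat\beta-\beta\|_\infty\ge c\,\delta(K)\}\ge1/4. \tag{5}
$$
For $K=1$, (5) holds within correctly specified models. For $\nu=1$ and $K=\infty$, it holds even when $W$ is known to be uniform on the cube.

The two ends of the scale are
$$
\delta(1)\asymp\frac{(\log N)^{3/2}}{\sqrt N},\qquad \delta(\infty)\asymp\Big(\frac{\log N}N\Big)^{\kappa/(2\kappa+1)}.
$$
Since $\kappa>s$, the rate from splitting users across levels is never optimal.

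The exponent has a geometric explanation. A $C^s$ curve can oscillate $K$ times with amplitude $K^{-s}$. The oscillations can test $K$ directions at spacing $K^{-1/p}$, which separates ridges of thickness $K^{-s-1/p}$. Smoothness limits the height of a ridge to the $s$th power of its thickness. The covariates that see the folds have probability of order $K^{-s\nu}$. The resulting signal is $K^{-\kappa}$, and it equals the privacy noise $\sqrt{K\log N/N}$ at $K=K_N$.

### 3.2 Adaptive Inference

**Theorem 2 (Honest adaptive band).** Algorithm 1 is $\varepsilon$-LDP and uses one bit per user. Its number of rounds depends only on $p$ and $s$. For every $P\in\mathcal P_\nu(\infty)$,
$$
\mathbb P\big\{\|\hat\beta-\beta\|_\infty\le\hat\rho\le C\,\delta(K(P))\big\}\ge1-N^{-1}.
$$

Thus the balls of radius $\hat\rho$ about $\hat\beta(\tau)$ form a simultaneous band that is valid without any assumption on folds. Applying (5) to the center of a competing band shows that this radius has optimal order on every $\mathcal P_\nu(K)$.

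**Corollary 1 (Analytic populations).** Let $P\in\mathcal P_\nu(\infty)$. Suppose the functions $F(\cdot\mid x)$ extend analytically, with a common bound, to a common strip about the real line. Then $K(P)<\infty$, and the error and band radius of Algorithm 1 are $O_P\{(\log N)^{3/2}/\sqrt N\}$.

The analyticity assumption holds whenever $Y$ contains an independent additive Gaussian component. The regression function may be nonlinear or discontinuous.

## 4 Concluding Remarks

One private bit per user is enough to estimate the whole QR curve at the minimax rate. The cost of uniformity is set by the folds of the fitted curves. Their effect can be measured privately, which is why honest adaptive bands exist.

The results concern fixed dimension and $\varepsilon\le1$. The algorithm takes $s$, $L$ and $\nu$ as inputs. Its band is conservative, and we have not optimized constants or evaluated the method numerically. Bands with asymptotically exact coverage remain to be developed.

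## Appendix A. Proofs of the Upper Bounds

### A.1 Two Auxiliary Lemmas

**Lemma 1.** Under Condition 1, $G$ is $C$-Lipschitz and
$$
\|G(z)-\tau\mu\|\ge c\min\{1,\|z-\beta(\tau)\|\}.
$$
Also $\beta'=H(\beta)^{-1}\mu$, $\|\beta\|_{C^s}\le C$, and $\|\beta(\tau)-\beta(\tau')\|\ge c|\tau-\tau'|$.

*Proof.* The Jacobian $H$ of $G$ is positive semidefinite and bounded in $C^{s-1}$. Hence $H\succeq(2L)^{-1}I_d$ on a ball of radius $c$ about $\beta(\tau)$. Integrating $H$ along the segment from $\beta(\tau)$ to $z$ gives the displayed inequality. The inverse function theorem gives the formula for $\beta'$, and repeated differentiation gives the $C^s$ bound. The last claim follows from the Lipschitz bound and the first coordinate of (1). ∎

The next lemma is the factorization form of the known halfspace bound. We include its short proof.

**Lemma 2.** For $z_1,\dots,z_M\in\mathbb R^d$, there are vectors with $\|\mathbf a_i\|\le1$ and $\|\mathbf w_{x,t}\|^2\le CM^{p/(p+1)}$ such that $\langle\mathbf a_i,\mathbf w_{x,t}\rangle=\mathbf 1(t\le x^\top z_i)$ for all $i,x,t$.

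*Proof.* Let $A$ be the matrix of these indicators, with its finitely many distinct columns. Consider the least possible product of the two maximal norms in a factorization of $A$. By Lee, Shraibman and Špalek (2008), it equals the maximum trace norm of $D_1^{1/2}AD_2^{1/2}$ over nonnegative diagonal matrices $D_1,D_2$ of trace one.

The sets $\{(x,t):t\le x^\top z\}$, $z\in\mathbb R^d$, have VC dimension at most $d$. By Haussler (1995), under any probability measure they have an $L^1$-net of radius $\eta$ and size at most $e(d+1)(2e/\eta)^d$.

Form $A_j$ by replacing each row by its representative in a $2^{-j}$-net under $D_2$. Then $A_j$ has rank at most $C2^{jd}$, and $A-A_j$ has weighted Frobenius norm at most $2^{-j/2}$. The trace norm is at most the Frobenius norm times the square root of the rank. Telescoping up to $j_0$ with $2^{j_0d}\asymp M$ bounds the weighted trace norm by
$$
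C\sum_{j=0}^{j_0}2^{j(d-1)/2}+\sqrt M\,2^{-j_0/2}\le CM^{(d-1)/(2d)}.\qquad∎
$$

### A.2 Proof of Proposition 1

Write $u=x^\top\beta(\cdot)$, and let $n_x(t)$ be the number of solutions of $u=t$. Every point of $U_I$ is within $C\rho$ of $\beta(I)$. Also $C\rho\le b$ and $2^{\bar r}(\rho/b)^m\le C$. Therefore
$$
\Lambda_r\le C+C\sum_{I\in\mathcal D_r}\min\{1,|u(I)|/b\}^m\,\mathbf 1\{u(I)\cap[y-2b,y+2b]\ne\emptyset\}. \tag{6}
$$

**Part 1.** A contributing interval satisfies $\min\{b,|u(I)|\}\le|u(I)\cap[y-3b,y+3b]|$. Hence
$$
\Lambda_r\le C+\frac Cb\int_{y-3b}^{y+3b}n_x(t)\,dt. \tag{7}
$$
For $P$-almost every $x$, we have $n_x(t)\le K(P)$ outside a countable set of $t$. This proves part 1.

**Part 2.** We use local polynomial approximation, as in quantitative Sard theory (Yomdin and Comte, 2004). For $v>0$, divide $\mathcal T$ into at most $C(1+v^{-1/(s-1)})$ intervals on which $u'$ is within $v/4$ of a Taylor polynomial. On each, the set where that polynomial has modulus at least $3v/4$ has boundedly many components. So $\{|u'|\ge v\}$ is covered by $C(1+v^{-1/(s-1)})$ intervals on which $|u'|\ge v/2$.

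Consider the cells in (6) with $\min\{1,|u(I)|/b\}\in(2^{-i-1},2^{-i}]$. Each contains a point where $|u'|\ge v_i=2^{-i-1}b2^r$, so it meets a covering interval for $v_i$.

A covering interval meets at most four cells without containing them. Within it, the preimage of $[y-2b,y+2b]$ is an interval of length at most $8b/v_i$, which meets at most $C2^i$ cells. Thus
$$
\Lambda_r\le C+C\sum_{i\ge0}2^{-im}2^i\{1+(2^{-i}b2^r)^{-1/(s-1)}\}.
$$
Part 2 follows because $m>1+1/(s-1)$.

**Part 3.** By (7), all loads in question are at most $C(1+\bar n)$, where $\bar n$ is the average of $n_X(X^\top\beta(\tau)+t)$ over $|t|\le5b$.

Let $C'$ be a large constant. Solutions within $C'b$ of $\tau$ contribute at most $C$ to $\bar n$, since the integral of a solution count is a total variation. Cover the remaining levels by $O(\log N)$ intervals $S$. There are at most two for each $h=2^iC'b\le1$, $i\ge0$, and they lie at distance between $h$ and $2h$ from $\tau$.

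Fix $t$ and $S$. Let $n_S$ count the $\tau'\in S$ with $X^\top\{\beta(\tau')-\beta(\tau)\}=t$. We claim that, for a large constant $T_*$,
$$
\mathbb P(n_S\ge T)\le Ch^{s-1}T^{-s},\qquad T\ge T_*. \tag{8}
$$

Suppose $n_S\ge T$. Choose $\lfloor T\rfloor$ solutions and group them into consecutive tuples of size $\lceil s\rceil$. At least $cT$ tuples have span at most $Ch/T$. Take such a tuple, with span in $(\eta/2,\eta]$ for a dyadic $\eta$. Its convex hull contains a point $\tau'\in(\eta/2)\mathbb Z$. Repeated use of Rolle's theorem and the $C^s$ bound give
$$
|X^\top\{\beta(\tau')-\beta(\tau)\}-t|\le C\eta^s. \tag{9}
$$
Different tuples give different pairs $(\eta,\tau')$.

For a fixed pair, $v=\beta(\tau')-\beta(\tau)$ has norm at least $ch$. If its slope part has norm at least $\|v\|/(4\sqrt p)$, then $X^\top v$ has density at most $C/h$, by Condition 2. Otherwise $|X^\top v|\ge\|v\|/2$, and (9) is impossible once $C'$ and $T_*$ are large. In both cases, (9) has probability at most $C\eta^s/h$.

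There are at most $Ch/\eta$ grid points for each $\eta$. So the expected number of pairs with $\eta\le Ch/T$ that satisfy (9) is at most $C(h/T)^{s-1}$. Markov's inequality gives (8).

Integrating (8) gives $\mathbb E(n_S-T_*-K\sqrt h)_+\le Ch^{(s-1)/2}K^{1-s}$. Summing over $S$ and averaging over $t$ yields
$$
\mathbb E(\bar n-C\log N-CK)_+\le CK^{1-s}.
$$
Since $K\ge\log N$, Markov's inequality proves part 3. ∎

### A.3 Proof of Proposition 2

Let $D$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree less than $m$. For each $I$, choose nodes $z_{I,1},\dots,z_{I,D}\in U_I$ that maximize the absolute Vandermonde determinant. The maximum is positive because $U_I$ has interior. By Cramer's rule, the Lagrange polynomials $\mathcal L_{I,i}$ are bounded by one on $U_I$. The interpolant $\Pi_Ig=\sum_ig(z_{I,i})\mathcal L_{I,i}$ therefore has at most $D+1$ times the best uniform approximation error on $U_I$.

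Take $g(z)=\varphi(x^\top z)$. If $J_I(x)$ misses $[y-b,y+b]$, then $g$ is constant on $U_I$. Otherwise, approximate $\varphi$ on $J_I(x)$ either by zero or by a Taylor polynomial. This gives
$$
e_I:=\sup_{U_I}|g-\Pi_Ig|\le C\min\{1,|J_I(x)|/b\}^m\,\mathbf 1\{J_I(x)\cap[y-b,y+b]\neq\emptyset\}.
$$
Hence $\sum_{I\in\mathcal D_r}e_I^2\le C\Lambda_r$. At the finest level, $e_I\le C(\rho/b)^m\le C\rho^2$.

For $I\in\mathcal D_{\bar r}$ with ancestors $I_r$, and $z\in U_I$,
$$
\Pi_Ig(z)=\Pi_{I_{r_K}}g(z)+\sum_{r=r_K+1}^{\bar r}\sum_{i=1}^D\mathcal L_{I_r,i}(z)\,(g-\Pi_{I_{r-1}}g)(z_{I_r,i}). \tag{10}
$$

The first term involves only the nodes of level $r_K$, of which there are at most $DK^{1+1/p}$. Apply Lemma 2 to these nodes, and use
$$
\varphi(u)=\varphi(-\infty)+\int\varphi'(t)\mathbf 1(t\le u)\,dt.
$$
The constant is represented by taking $t$ very negative. The first term is thus an inner product of a query vector of norm at most $D$ and a record vector of norm at most $C\sqrt K$.

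At level $r>r_K$, the record vector lists the residuals in (10) at all nodes of that level. The query vector has at most $D$ nonzero entries, each bounded by one. The record vector has squared norm at most $C\Lambda_{r-1}$. By lightness and Proposition 1(2), its norm is at most
$$
C+C\min\{\sqrt K,(b2^r)^{-1/(2s-2)}\}.
$$
The minimum equals $\sqrt K$ only while $2^r\le K^{1-s}/b$. This holds for at most $C\{1+\log_+(K^{-s-1/p}/b)\}$ levels above $r_K$. After that, it decreases geometrically. Rescaling by $D$ and merging the levels proves the proposition. ∎

### A.4 Proof of Theorem 2 and the Upper Bound in Theorem 1

Each user sends one bit through the channel of Section 2.1. Privacy holds whether or not a pilot is valid, because overlong vectors are replaced by zero. Each concentration statement below is conditional on earlier batches. By (3) and a union bound, each fails with probability at most $N^{-2}$.

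**Initial pilot.** With $h=N^{-1/(d+3)}$, the net has $O(h^{-d})$ points. The error of $\hat G$ on it is at most $C\sqrt{\log N/(Nh^d)}\le h$. Also $\|\hat\mu-\mu\|\le C\sqrt{\log N/N}$. Lemma 1 shows that the first pilot is valid.

Now consider one iteration that starts from a valid pilot.

**Norm.** Suppose $\nu=0$ or $K\ge K_N^{1/2}$. Then $b_0=K^\nu\Delta_K^{1/s}$, so
$$
K^{s+1/p}b_0=(K^\kappa\Delta_K)^{1/s}\ge(K/K_N)^{(\kappa+1/2)/s}. \tag{11}
$$
In the remaining case, $\log(e^2K_N/K)\asymp\log N$ and $\log(1/b_0)\le C\log N$. In both cases, Proposition 2 gives
$$
\|\mathbf w_K\|\le C\sum_{j=0}^{j_K}\Big[2^{-j/4}\sqrt K\Big\{\log\frac{e^2K_N}K+j\Big\}+\log N\Big]\le C\Gamma_K .
$$
The last step uses $\Gamma_K\ge\Gamma_1\ge c\log N$, and $\sqrt K\ge K_N^{1/4}\ge(\log N)^2$ when $j_K>0$.

**Selection.** Since $|\mathcal K|\le C\log N$, all the estimates satisfy
$$
|\hat\pi_K-\pi_K|\le C\log N/\sqrt N\le\delta(1)/2 .
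$$
Proposition 1(1) gives $\pi_K=0$ for $K\ge K(P)$.

We also have $\pi_K=0$ for $K=\max\mathcal K$. Indeed, (11) then gives $b_02^r\ge cK^{1-s}$ for $r\ge r_K$; if $r_K=\bar r$, use $b_0\ge\rho$ instead. Proposition 1(2) now makes every record light. Consequently
$$
\pi_{\hat K}\le\delta(1),\qquad \delta(\hat K)\le\sqrt2\,\delta(K(P)).
$$

**Bias.** Taylor's theorem gives
$$
\mathbb E\Big\{\Phi\Big(\frac{u-Y}b\Big)\Bigm|X=x\Big\}=\int\Phi'(t)F(u-bt\mid x)\,dt=F(u\mid x)+O(b^s).
$$
Without the lightness indicators, the functions in (4) would telescope to $\Phi((u-y)/b_{j_K})$, whose bias is $O(\Delta_K)$. The indicator in $\varphi_0$ adds at most $C\pi_K$.

The indicators in $\varphi_j$, $j\ge1$, do not depend on $y$. So the omitted part at level $j$ has conditional mean $O(b_j^s)$. At $u=X^\top z$, with $z\in U_I$ and $\tau\in I$, this part vanishes unless some $(X,y')$ with $|y'-X^\top\beta(\tau)|\le2b_j$ is not $(T_j,b_j)$-light. Since $T_j\ge K_N^{1/4}\ge\log N$, Proposition 1(3) bounds the total contribution by
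$$
C\sum_{j\ge1}(b_j/T_j)^s\le C\Delta_K\sum_{j\ge1}2^{-js/2}\le C\Delta_K .
$$
Finally, the encoding errors sum to at most $C\rho^2\log N\le\rho^\gamma$.

**Noise.** On each finest ball, $\hat G-\mathbb E\hat G$ is a polynomial of degree less than $m$. Its supremum is at most $D$ times its maximum at the nodes. There are at most $C\sqrt N$ such nodes in total. By (3), the noise is uniformly at most $C\Gamma_{\hat K}\sqrt{\log N/N}=C\delta(\hat K)$.

**Conclusion.** We have shown that $\|\hat G-G\|\le C\Delta_{\hat K}$ throughout the tube. The ball $U_I$ contains $\beta(\tau)$, so the minimizer $z$ in the update satisfies $\|G(z)-\tau\mu\|\le C\Delta_{\hat K}$. By Lemma 1, the new pilot is valid for a suitable $C_2$.

The radii stay in $[N^{-1/2},\rho_0]$ and satisfy
$$
\rho_{t+1}\le\max\{\rho_t^{\gamma'},\sqrt2C_2\,\delta(K(P))\}.
$$
Since $\rho_0\le N^{-1/(d+4)}$, the choice of $t_0$ gives $\hat\rho\le C\delta(K(P))$. This proves Theorem 2. The error never exceeds $2L$, so the upper bound in Theorem 1 follows. ∎

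**Proof of Corollary 1.** The map $G$ is real analytic, so $\beta$ extends analytically to a complex neighborhood of $\mathcal T$. The functions $x^\top\beta'$ lie in a finite-dimensional space of analytic functions. Compactness of its unit sphere and Hurwitz's theorem give a uniform bound on the number of zeros in $\mathcal T$ of its nonzero members. Hence $K(P)<\infty$, and Theorem 2 applies. ∎

## Appendix B. Proof of the Lower Bound

An affine change of covariates preserves fitted curves and alters only constants, so we take $W\in[0,1]^p$. Constants in this appendix depend only on $p,s,\mathcal T$. The constant $L_0$ is chosen to exceed the regularity bounds of the laws constructed. Every $o(\cdot)$ is uniform in $K$ as $N\to\infty$.

### B.1 Base Models

Let $q\ge1$ be an integer with $Q=q^p\le K_N$. For a small constant $c_0\le1$, define
$$
J=1+\lfloor\log_4(K_N/Q)\rfloor,\qquad w=2^{-J}/q,\qquad M=\lfloor w^{-\min\{1/4,(s-1)/2\}}\rfloor,
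$$
$$
a=Q^{-s},\qquad b_*=aw2^{-J},\qquad \bar\sigma=c_0\sqrt{Q\log N/N},\qquad \sigma=\bar\sigma a^{-\nu}.
$$
Direct substitution gives
$$
w\le K_N^{-1/(2p)},\qquad \log M\ge c\log N,\qquad \frac{\sigma}{b_*^s}=c_0\Big(\frac Q{K_N}\Big)^{\kappa+1/2}4^{sJ}\le4^s . \tag{12}
$$
Also $\bar\sigma J\asymp c_0\,\delta(Q)$.

We construct a law $P_0$ with curve $\beta_0$ that satisfies Condition 1, and Condition 2 if $\nu=1$. It comes with directions $\theta_1,\dots,\theta_Q\in[0,1]^p$ that are $c/q$-separated, and it has three further properties.

- **(B1)** A covariate set $\mathcal C$ is parametrized one-to-one by $u\in[0,1/2]^p$. On $\mathcal C$, this parameter has a subprobability density $f_U\asymp a^\nu$.
- **(B2)** There are a function $\lambda:\mathcal C\to[1,2]$ and levels $\tau(k,t)\in\mathcal T$, for $k\le Q$ and $t\in[0,1]$, such that
$$
x^\top\beta_0(\tau(k,t))=a\lambda(x)\,(t+\theta_k^\top u),\qquad x\in\mathcal C .
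$$
- **(B3)** For $x\in\mathcal C$, the conditional density is at least $c$ at every point $a\lambda(x)(t+\theta_k^\top u)$ with $-w\le t\le1+w$.

**Location model ($Q=1$).** Let $W$ be uniform and independent of $Y$. Give $Y$ a smooth distribution function equal to $\tau_-+|\mathcal T|t$ on a neighborhood of $[0,1]$. Take $\mathcal C$ to be the whole cube, with $u=W/2$, $\lambda=1$, $\theta_1=0$ and $\tau(1,t)=\tau_-+|\mathcal T|t$.

**Folded model ($Q\ge Q_0$, a large constant).** We specify the curve, then the design, then the conditional laws.

*The curve.* Put $A_0=16(p+3)$ and $h=|\mathcal T|/Q$, and use the local time $l=\frac12+(\tau-\tau_-)/h$. Let $\tau_k$ be the level at which $l=k$. Call the intervals $|l-j/2|\le1/8$, $j\in\mathbb Z$, *sweeps*.

Fix a 1-periodic piecewise polynomial $\alpha$ with $\lceil s\rceil$ continuous derivatives such that
$$
\alpha(l)=A_0l\ \text{ for }|l|\le\tfrac18,\qquad \alpha(l)=-A_0(l-\tfrac12)\ \text{ for }|l-\tfrac12|\le\tfrac18,
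$$
and $|\alpha|\ge A_0/8$ off the sweeps.

Let $e_k$, $k\in\mathbb Z$, run through $\{1/q,\dots,1\}^{p-1}$ with period $q^{p-1}$. Set $e(l)=e_k$ on $[k-\frac18,k+\frac58]$. Join successive values by a fixed monotone polynomial step with $\lceil s\rceil$ vanishing derivatives at each end. When $p=1$, omit $e$. Define
$$
\beta_0(\tau)=\big(a\alpha(l),\ \tau,\ a\,e(l)\big),\qquad \theta_k=(\tau_k,e_k).
$$
Since $a=Q^{-s}$, we have $\|\beta_0\|_{C^s}\le C$. For $k\ne k'$, either $e_k\ne e_{k'}$ or $|\tau_k-\tau_{k'}|\ge q^{p-1}h=|\mathcal T|/q$. So the directions are separated.

Let $\mathcal C$ consist of the covariates
$$
W=\lambda\,(au_1,u_2,\dots,u_p),\qquad \lambda=(1-hu_1/A_0)^{-1},\qquad u\in[0,1/2]^p .
$$
Substitution verifies (B2) with $\tau(k,t)=\tau_k+ht/A_0$.

*The design.* Start from the uniform law on the cube with the slab
$$
\{|W_1-aA_0/h|\le aA_0/(2h)\}
$$
removed. The removal is used only to count folds, so we skip it when $K=\infty$. For $\nu=1$, use this design. For $\nu=0$, mix it with the uniform law on $\mathcal C$, giving the latter a small constant weight $\eta$. The map $u\mapsto W$ has Jacobian $a\lambda^{p+1}$, so (B1) holds.

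In both cases, the strip $S=\{W_1\le\eta\}$ has probability at most $2\eta$. It contains $\mathcal C$ and the slab once $Q_0$ is large.

*The conditional laws.* On $S$, use a fixed smooth distribution function $F_*$ whose density is a positive constant on $[-1,1]$. This gives (B3). Off $S$, prescribe
$$
F_0(x^\top\beta_0(\tau)\mid x)=\tau+x^\top\zeta(\tau),\qquad
\zeta(\tau)=\Sigma^{-1}\mathbb E\big[X\{\tau-F_*(X^\top\beta_0(\tau))\}\mathbf 1_S\big], \tag{13}
$$
where $\Sigma=\mathbb E(XX^\top\mathbf 1_{S^c})\succeq cI_d$.

We have $\|\zeta\|_{C^s}\le C\eta$, with $C$ independent of $\eta\le1/2$. Fix $\eta$ so small that $\tau+x^\top\zeta(\tau)$ has derivative at least $1/2$ and stays in a fixed compact subinterval of $(0,1)$. Then take $Q_0$ so large that $x^\top\beta_0'\ge\eta-CQ^{1-s}\ge\eta/2$ off $S$.

Thus (13) defines a function on the interval $x^\top\beta_0(\mathcal T)$ with bounded $C^s$ norm and derivative at least $c$. Extend its derivative a short distance by Taylor polynomials, cut it off smoothly, and add a smooth bump on each side to supply the remaining mass. The result is a distribution function with bounded $C^s$ norm.

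By (13), $G_0(\beta_0(\tau))=\tau\mu$. Also $H_0(\beta_0(\tau))\succeq c\Sigma$. Hence $P_0$ satisfies Condition 1 and has curve $\beta_0$.

### B.2 Ridge Perturbations

Choose a smooth $\psi$, supported in $(-1,1)$, with $\psi(0)=1$ and $\int t^i\psi(t)\,dt=0$ for $0\le i<p$. Put
$$
\Psi(t)=\sum_{j=1}^J\psi(2^jt/w).
$$
Then $\Psi$ is supported in $[-w,w]$, $\Psi(0)=J$, and $\int|\Psi|\le Cw$.

Define *blocks* $B_i=[\frac{2i-1}{2M},\frac iM]$ for $1\le i\le M$. A *configuration* $\omega$ either leaves block $i$ empty or assigns it one pair $(k,t)\in\{1,\dots,Q\}\times B_i$. Under the prior, the blocks are independent. Each is empty with probability $1/2$ and otherwise receives a uniform pair.

The law $P_\omega$ agrees with $P_0$, except that for $x\in\mathcal C$,
$$
F_\omega(y\mid x)=F_0(y\mid x)+\sigma\sum_{(k,t)\in\omega}\Psi(v-t-\theta_k^\top u),\qquad v=\frac{y}{a\lambda(x)} .
$$
By (12), the conditional density changes by at most $CM(aw)^{s-1}=o(a^{s-1})$. So (B3) makes every $P_\omega$ a probability law.

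Call $\omega$ *good* if no point $(u,v)$ lies in more than $2d+2$ of its ridges $\{|v-t-\theta_k^\top u|\le w\}$.

**Lemma 3.** A configuration is good with prior probability $1-o(1)$. For good $\omega$, the following hold.

1. In the location model, $P_\omega$ is correctly specified and belongs to $\mathcal P_\nu(1)$. In the folded model, $P_\omega\in\mathcal P_\nu(\infty)$, and $K(P_\omega)\le C_3Q$ if the slab was removed.
2. The supremum of $\|\beta_\omega-\beta_0\|$ over the levels $\tau(k,t)$ with $k\le Q$ and $t\in B_i$ is at least $c\bar\sigma J$ if block $i$ is occupied. It is $o(\bar\sigma)$ if block $i$ is empty.

*Proof.* All ridges lie in $|v|\le2+p/2$. Take a $cw$-net of this region with $O(w^{-d})$ points. The center of a given block's ridge passes within $2w$ of a given point with probability at most $8wM$. So $\omega$ fails to be good with probability at most
$$
Cw^{-d}(8wM^2)^{2d+2}=O(w).
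$$

*Regularity.* For good $\omega$ and $1\le i\le\lceil s\rceil$, the $i$th derivative in $y$ of the perturbation is at most $C\sigma b_*^{-i}\le Cb_*^{s-i}$. Its $C^s$ norm is therefore bounded. Moreover,
$$
\sup_z\|G_\omega-G_0\|\le CM\sigma J=o(a),\qquad \sup_z\|H_\omega-H_0\|=o(a^{s-1}).
$$
The map $G_\omega-\tau\mu$ is the gradient of a convex function. It points outward on a sphere of radius $o(a)$ about $\beta_0(\tau)$, so it has a zero $\beta_\omega(\tau)$ inside. Condition 1 follows. Lemma 1 then gives
$$
\|\beta_\omega'-\beta_0'\|_\infty=o(a^{\min(1,s-1)})=o(Q^{1-s}).
$$

*Folds.* In the location model, $Y$ remains independent of $X$, which proves the claim there.

In the folded model, on a sweep we have $|x^\top\beta_0'|=|W_1\pm aA_0/h|\ge cQ^{1-s}$ outside the removed slab. So $x^\top\beta_\omega$ is monotone on each sweep.

Off the sweeps, every $x\in\mathcal C$ satisfies
$$
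|x^\top\beta_0(\tau)|/(a\lambda)\ge A_0/16-p/2>2+p/2 .
$$
The fitted hyperplane therefore misses all ridges, and $\beta_\omega(\tau)=\beta_0(\tau)$. There, $x^\top\beta_0$ consists of $O(Q)$ polynomial pieces of bounded degree. This proves part 1.

*Separation.* At $\tau=\tau(k,t)$, Lemma 1 shows that $\|\beta_\omega(\tau)-\beta_0(\tau)\|$ is comparable to the norm of
$$
G_\omega(\beta_0(\tau))-\tau\mu=\sigma\sum_{(k',t')\in\omega}\int x(u)\,\Psi\{t-t'+(\theta_k-\theta_{k'})^\top u\}f_U(u)\,du .
$$
If $t$ and $t'$ lie in different blocks, then $|t-t'|\ge1/(2M)\ge2w$. The corresponding term vanishes unless $\|\theta_k-\theta_{k'}\|\ge c/M$. In that case it is at most $C\bar\sigma M\int|\Psi|\le C\bar\sigma Mw$. All such terms together contribute $O(\bar\sigma M^2w)=o(\bar\sigma)$.

A term with $(k',t')=(k,t)$ has first coordinate $\sigma J\int f_U\ge c\bar\sigma J$. This proves part 2. ∎

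### B.3 The Information Bound

The next lemma shows that the $Q$ directions and $J$ scales share a single information budget.

**Lemma 4.** For $g\in L^2([0,1/2]^p\times\mathbb R)$,
$$
\sum_{k=1}^Q\int\Big|\iint g(u,v)\Psi'(v-t-\theta_k^\top u)\,du\,dv\Big|^2dt\le C\|g\|_2^2 .
$$

*Proof.* By Plancherel's theorem in $t$, the left side is a constant multiple of
$$
\int|\widehat{\Psi'}(\xi)|^2\sum_k|\hat g(-\xi\theta_k,\xi)|^2\,d\xi .
$$

We use the Plancherel–Pólya inequality in the following form. If $\phi$ is supported in the unit cube and the points $y_k$ are $\Delta$-separated, then
$$
\sum_k|\hat\phi(y_k)|^2\le C(1+1/\Delta)^p\|\phi\|_2^2 .
$$
To see this, write $\phi=\phi\phi_0$ for a fixed smooth cutoff $\phi_0$. Apply Cauchy–Schwarz to $\hat\phi*\hat\phi_0$, and use $\sup_y\sum_k|\hat\phi_0(y_k-y)|\le C(1+1/\Delta)^p$.

Apply the inequality to the Fourier transform of $g$ in $v$, with $\Delta=c|\xi|/q$. It then suffices to bound $|\widehat{\Psi'}(\xi)|^2(1+q/|\xi|)^p$ by a constant.

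The vanishing moments give $|\xi\hat\psi(\xi)|\le C\min\{|\xi|^{p+1},|\xi|^{-1}\}$. Summing over the dyadic scales gives $|\widehat{\Psi'}(\xi)|\le C\min\{1,|w\xi|^{p+1}\}$. Since $qw\le1$, the required bound follows. ∎

Let $\mathbb P_\omega$ be the law of the transcript. For $t$ in an empty block, let $\omega+(k,t)$ be the configuration with that pair added. We adapt the usual LDP contraction argument (Duchi, Jordan and Wainwright, 2018). By (2),
$$
\frac{d\mathbb P_{\omega+(k,t)}}{d\mathbb P_\omega}=\prod_{i=1}^n(1+D_i),\qquad D_i=\frac{\int\{\ell_i(Z,o)-1\}\,d(P_{\omega+(k,t)}-P_\omega)(o)}{\int\ell_i(Z,o)\,dP_\omega(o)} .
$$
The factor $1+D_i$ is the likelihood ratio for changing only the law of user $i$. Hence $\mathbb E_\omega D_i=0$. Also $1+D_i\ge e^{-2}$, so $-\log(1+D_i)\le-D_i+CD_i^2$.

For each fixed $Z$, apply Lemma 4 to
$$
g=\sigma f_U(u)\{\ell_i(Z,\cdot)-1\}\mathbf 1(|v|\le2+p/2),
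$$
which is bounded by $C\varepsilon\bar\sigma$. The expectation is under $\mathbb P_\omega$, which does not depend on $(k,t)$. We obtain, for every $\omega$,
$$
\frac1Q\sum_{k=1}^Q\int_{\text{empty blocks}}\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega+(k,t)})\,dt\le\frac{CN\bar\sigma^2}Q=Cc_0^2\log N . \tag{14}
$$

### B.4 Completion of the Proof of Theorem 1

If $K\wedge K_N$ exceeds a large constant, use the folded model with $q=\lfloor\{(K\wedge K_N)/C_3\}^{1/p}\rfloor$. Otherwise use the location model. In both cases $\delta(Q)\asymp\delta(K)$, and good configurations give laws in $\mathcal P_\nu(K)$.

Suppose (5) fails with threshold $c'\bar\sigma J$, for a small constant $c'$. Let $\mathcal O(\omega)$ be the set of occupied blocks. By Lemma 3, thresholding $\|\hat\beta-\beta_0\|$ on each block gives an estimator $\hat{\mathcal O}$ of this set. The event $E=\{\hat{\mathcal O}=\mathcal O(\omega)\}$ then has probability at least $1/2$ under the prior. We rule this out by a change of measure, in the spirit of lower bounds for adaptive support recovery (Castro, 2014).

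Independently of $(\omega,Z)$, draw a uniform block $i$ and a uniform pair $(k,t)$ for it. When block $i$ is empty, put $R=(d\mathbb P_{\omega+(k,t)}/d\mathbb P_\omega)(Z)$.

We have $\log_+(1/R)\le\log(1/R)+R$. So (14), (12) and Markov's inequality give
$$
\mathbb P\{i\text{ is empty},\ R<M^{-1/2}\}\le\frac{Cc_0^2\log N+1}{\frac12\log M}\le\frac1{16},
$$
once $c_0$ is small. Note that $M$ does not depend on $c_0$.

The fraction of empty blocks concentrates at $1/2$, so $\mathbb P\{E,\ i\text{ is empty}\}\ge1/4-o(1)$. It follows that
$$
\mathbb E\big[R\,\mathbf 1\{E,\ i\text{ is empty}\}\big]\ge M^{-1/2}/8 .
$$

Each block is empty or occupied with equal prior probability. Changing measure therefore gives
$$
\sum_{j=1}^M\mathbb P\big\{j\notin\hat{\mathcal O},\ \mathcal O(\omega)=\hat{\mathcal O}\cup\{j\}\big\}=M\,\mathbb E\big[R\,\mathbf 1\{E,\ i\text{ is empty}\}\big]\ge\frac{\sqrt M}8 .
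$$
The events on the left are disjoint, while the right side exceeds one for large $N$. This contradiction proves (5), and with it the lower bound on the expected risk.

The case $K=1$ used only correctly specified laws. The case $\nu=1$, $K=\infty$ used only the uniform design. ∎
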